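# Equivariance gives an H-theorem for smooth, linearly damped fluid emulators at low Mach number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convolutional fluid emulators that respect the rotations and reflections of the pixel grid have been observed to give more stable rollouts. We prove that there is a nonlinear mechanism for this. Consider an emulator of density, pressure and velocity on a periodic grid. Suppose that it has a finite receptive field, is smooth near rest, leaves uniform flows unchanged, and has a linearization at rest that carries sound and damps every wave at least diffusively. We assume no conservation law and no accuracy. Equivariance then forces an H-theorem: a convex energy is dissipated at every step, as long as a norm measuring the product of the Mach and Reynolds numbers is small. In two dimensions, rollouts from data of $\ell^2$ norm at most $E$, for any $E\ge1$, stay bounded forever and uniformly in the grid size, provided the initial amplitude is at most $\exp(-CE^4)$. In two and three dimensions, low Mach rollouts from smooth, mean-zero, incompressible data converge to a Navier–Stokes system with two anisotropic terms while its solution is smooth. In two dimensions the convergence is uniform for all time. In the plane no smaller symmetry group suffices: for each proper subgroup, an arbitrarily small quadratic perturbation can make rollouts explode.

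## 1 Introduction

The state of a compressible fluid on a grid is an image with two scalars and one vector in each pixel. An emulator is a learned map that advances this image by one time step. It is trained on single steps and then iterated, and the training loss does little to keep the iterates bounded.

Gregory, Hogg, Blum-Smith, Arias, Wong and Villar [1] built emulators that commute exactly with translations and with the group $B_d$ of rotations and reflections of the grid. Their rollouts were usually more stable than those of ordinary networks. In the most striking case, at Mach number 0.1, the one-step loss was halved while the rollout loss fell by three orders of magnitude. They asked how and why equivariance helps. They also noted that $B_d$ is only a finite part of the physical symmetry group, and that the high-frequency power spectrum of their model remained inaccurate.

A real fluid stays bounded because it dissipates an entropy. A neural network has no evident reason to do so. Linear stability is no substitute, because by itself it only controls flows whose viscosity dominates their nonlinearity, that is, flows of small Reynolds number.

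We show that, for smooth and linearly damped emulators at low Mach number, the finite symmetry supplies the missing structure. The leading nonlinear contribution to the energy balance is a cubic expression containing one derivative. For two scalars and one vector, every such expression that is $B_d$-invariant is a divergence plus a time derivative. It can therefore be absorbed by correcting the energy, whatever the weights of the network are.

**Our contribution:** Section 2 reviews earlier work. Section 3 defines *admissible* emulators. These are equivariant, local and smooth near rest, they fix uniform flows, and their linearization is damped and carries sound. Section 4 gives the H-theorem, valid in a small $\ell^{2d}$ ball for every $d\ge2$. It also gives global stability in the plane at any Reynolds number, provided the Mach number is exponentially small in a power of it. Section 5 identifies the equations that an admissible emulator solves on smooth incompressible data in dimensions two and three. Section 6 shows that, in the plane, neither the group nor the exponent of the norm can be improved. Section 7 discusses limitations; in particular, the nonsmooth activations used in the experiments of [1] are not covered. All proofs are in the Appendix.

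## 2 Related work

Equivariant convolutions [2] have been applied to fluid emulation and turbulence closure in [1, 3, 4, 5]. The proven benefits of equivariance that we know of concern the generalization error of a single prediction [6, 7]. Stable rollouts are usually sought by adding training noise [8] or by building an invariant into the model [9, 10]. Here no invariant is built in.

The idea that lattice symmetry dictates the form of macroscopic equations comes from lattice gases, as does the fact that the square lattice leaves anisotropic terms of tensor order four [11, 12]. Rigorous Navier–Stokes limits are known for stochastic lattice gases [13], for lattice Boltzmann models [14, 15], and for the Boltzmann equation, where convergence is uniform in time for large well-prepared planar data [16]. These results concern particular dynamics that have conservation laws and a known entropy or stability structure.

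For systems of more than two conservation laws, the existence of an entropy is an overdetermined condition [17]. Common lattice Boltzmann models have no H-theorem of the classical kind [18]. The closest result to ours is due to Jiang and Levermore [19]. They *assume* a convex entropy and use its cubic Taylor coefficient to show that the weakly nonlinear approximation of a hyperbolic–parabolic system dissipates energy. We derive such a cubic coefficient from symmetry, and we obtain an inequality for the discrete map itself. To our knowledge this implication is new.

Several of our tools are standard. The cubic correction is in the spirit of normal forms [20], and the quadratic part of our energy is a symmetrizer of the type used in [21, 22]. Convergence is proved by expansion and stability [15, 23], and the planar regularity estimates adapt those of Ladyzhenskaya [24]. Our exploding example combines the complex Burgers equation [25] with the Fourier positivity argument of [26].

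## 3 Fluid images and emulators

### 3.1 Fluid images

Fix $d\ge2$. The group $B_d$ consists of the signed $d\times d$ permutation matrices. Let $\mathcal U=\mathbb R^2\oplus\mathbb R^d$, with the action $g(s,v)=(s,gv)$. Here $s$ holds the deviations of density and pressure from a state of rest, and $v$ is the velocity. Let $\mathcal Z$ be any finite-dimensional real representation of $B_d$, possibly zero.

**Definition 1 (fluid image).** A fluid image is a function $W=(U,Z):(\mathbb Z/N\mathbb Z)^d\to\mathcal U\oplus\mathcal Z$. The group acts by $(gW)(x)=g\,W(g^{-1}x)$.

The channels $Z$ are the memory of the emulator. For a model that reads four frames, as in [1], they hold the differences between the three earlier frames and the current one.

We write $\|W\|_q$ for the $\ell^q$ norm with counting measure, so that $\|W\|_q$ decreases as $q$ grows. With $\mathbf e_j$ the standard basis, put
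$$D_jW(x)=W(x+\mathbf e_j)-W(x),\qquad DW=(D_jW)_{j\le d},\qquad \mathcal DW=(DU,Z).$$
An image with $\mathcal DW=0$ is a *uniform flow*.

### 3.2 Emulators

**Definition 2 (emulator).** An emulator is a map
$$F(W)(x)=f\big((W(x+a))_{a\in\mathcal P}\big),\qquad \mathcal P=\{-m,\dots,m\}^d,$$
where $f$ is $C^\infty$ near $0$ and does not depend on $N$. It is *equivariant* if $f$ commutes with the action of $B_d$ on patches and on pixels. Its *rollout* is the sequence $W_{t+1}=F(W_t)$.

Any network of isotropic geometric convolutions [1] and smooth equivariant pixelwise activations is an equivariant emulator, whatever its depth, dilations and hidden tensor orders.

Let $L$ be the linearization of $F$ at $0$. Its symbol is $L(\xi)=\sum_aL_ae^{ia\cdot\xi}$, where $L_a$ is the derivative of $f$ at $0$ with respect to pixel $a$. We impose three conditions on an equivariant emulator.

**(i) Uniform flows are steady.** The map $F$ fixes every sufficiently small uniform flow. In particular $L(0)=\begin{pmatrix}I&K_0\\0&R\end{pmatrix}$ for some $K_0$ and $R$.

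**(ii) Memory fades and waves are damped.** The spectral radius of $R$ is less than $1$. For some $\sigma>0$, the spectral radius of $L(\xi)$ is at most $1-\sigma|\xi|^2$ for all $\xi\in[-\pi,\pi]^d$.

The equivariant substitution $U\mapsto U+K_0(I-R)^{-1}Z$ makes $K_0=0$, and we make it from now on. The $\mathcal U\mathcal U$ block of $L(\xi)$ is then $I-iA(\xi)+O(|\xi|^2)$, with $A$ real and linear in $\xi$. Equivariance forces
$$A(\xi)(s,v)=\big((\xi\cdot v)\,\mathbf a,\ (\mathbf b\cdot s)\,\xi\big)$$
for some $\mathbf a,\mathbf b\in\mathbb R^2$ (Property 1 in the Appendix).

**(iii) Sound propagates.** We have $\mathbf a\cdot\mathbf b>0$, and we put $c_s=\sqrt{\mathbf a\cdot\mathbf b}$.

**Definition 3 (admissible emulator).** An equivariant emulator is admissible if it satisfies (i)–(iii).

We use the scalar coordinates $p=\mathbf b\cdot s/c_s$ and $\theta=\mathbf a^\perp\cdot s$, which play the roles of pressure and temperature. Then
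$$A(\xi)(p,\theta,v)=c_s\,(\xi\cdot v,\ 0,\ p\,\xi). \tag{1}$$
We give $\mathcal U$ the norm $(p^2+\theta^2+|v|^2)^{1/2}$, and we give $\mathcal Z$ a Euclidean norm in which $\|R\|<1$. Constants $c,C>0$ may depend on $f$, but never on $N$.

Condition (i) can be built into a network by subtracting its response to a constant patch. Conditions (ii) and (iii) involve only the Jacobian of $f$ at one point, and they are open among equivariant emulators satisfying (i); see the remark after Lemma 2. Apart from (i) and equivariance, the nonlinear terms are arbitrary.

**Example.** Take $d=2$, $\mathcal Z=0$ and $c_s=1/4$. Let $\Delta$ be the five-point Laplacian, and let $D_j^cW(x)=\frac12(W(x+\mathbf e_j)-W(x-\mathbf e_j))$. Let $\Phi(U;\xi)$ be linear in $\xi$ and polynomial in $U$, with no constant or linear term in $U$. Define
$$F_\Phi(U)=U+\tfrac18\Delta U-\sum_jD_j^c\big[A(\mathbf e_j)U+\Phi(U;\mathbf e_j)\big]. \tag{2}$$
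Put $\ell=4\sum_j\sin^2(\xi_j/2)\in[0,8]$. The eigenvalues of $L(\xi)$ have squared modulus at most $(1-\ell/8)^2+\ell/16\le1-\ell/16$. So $F_\Phi$ is admissible whenever $\Phi(gU;g\xi)=g\Phi(U;\xi)$ for all $g\in B_2$. Physical advection corresponds to $\Phi_0(U;\xi)=(\xi\cdot v)(0,\theta,v)$.

## 4 Equivariance and the H-theorem

**Theorem 1.** *Let $d\ge2$ and let $F$ be admissible. There are $c,C,\varepsilon_0,\varepsilon_1>0$ with the following property. For every $N$ there is a smooth, translation invariant function $\mathcal H$ on $\{\|W\|_\infty<\varepsilon_1\}$, with $\mathcal H(0)=0$, $\nabla\mathcal H(0)=0$ and $cI\le\nabla^2\mathcal H\le CI$. Whenever $\|W\|_{2d}\le\varepsilon_0$, both $W$ and $F(W)$ lie in its domain and*
$$\mathcal H(F(W))\le\mathcal H(W)-c\,\|\mathcal DW\|_2^2 .$$

In particular, if $\|W_s\|_{2d}\le\varepsilon_0$ for all $s<t$, then
$$\|W_t\|_2^2+\sum_{s<t}\|\mathcal DW_s\|_2^2\le C\|W_0\|_2^2. \tag{3}$$

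To interpret the hypothesis, note that the sound speed and the viscosity are of order one in pixel units. A flow of amplitude $\varepsilon$ that varies on the scale of the torus has Mach number $\mathrm{Ma}\approx\varepsilon$ and Reynolds number $\mathrm{Re}\approx\varepsilon N$. For such a flow,
$$\|W\|_{2d}^2\approx\varepsilon^2N\approx\mathrm{Ma}\cdot\mathrm{Re}.$$
The theorem therefore covers Reynolds numbers up to the order of $1/\mathrm{Ma}$.

Its source is an algebraic fact. A *cubic density* is an expression $\Omega=\sum_j\omega_j(U)\cdot\partial_jU$, where each $\omega_j:\mathcal U\to\mathcal U$ is a homogeneous quadratic polynomial. The group acts on $\partial=(\partial_1,\dots,\partial_d)$ as on a vector. We write $\Omega\equiv\Omega'$ if $\Omega-\Omega'=\sum_j\partial_j\big(q_j(U)\big)$ for some cubic forms $q_j$.

**Lemma 1.** *For every $B_d$-invariant cubic density $\Omega$ there is a $B_d$-invariant cubic form $\eta$ on $\mathcal U$ such that $\Omega\equiv\nabla\eta(U)\cdot A(\partial)U$.*

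The right side is $-\partial_t\eta(U)$ along the sound waves $\partial_tU+A(\partial)U=0$. So any cubic energy production that symmetry permits can be cancelled by adding $\eta$ to the energy density. This is special to the state of a simple fluid. With a third scalar $\theta'$, the density $\theta\,v\cdot\nabla\theta'$ could not be cancelled.

In the plane, rollouts of small enough amplitude never leave the region where Theorem 1 applies.

**Theorem 2.** *Let $d=2$ and let $F$ be admissible. There is a constant $C_*$ such that the following holds for every $N$ and every $E\ge1$. If*
$$\|W_0\|_2\le E\qquad\text{and}\qquad\|W_0\|_\infty\le e^{-C_*E^4},$$
*then the rollout is defined for all $t$, the sequence $\mathcal H(W_t)$ is nonincreasing, and $\|W_t\|_\infty\le\|W_0\|_\infty^{1/20}$. Moreover, (3) holds for all $t$ with a constant independent of $E$. In particular $\mathcal DW_t\to0$.*

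In two dimensions $\|W_0\|_2\approx\mathrm{Re}$, so the Reynolds number can be as large as we like. The initial image may be rough, may contain sound waves, and may have nonzero mean.

## 5 What an equivariant emulator computes

On the unit torus, consider the system
$$\begin{aligned}
\partial_\tau u_i+\alpha\,u\cdot\nabla u_i+\beta\,u_i\partial_iu_i+\partial_i\pi&=\nu\Delta u_i+\mu\,\partial_i^2u_i,\qquad \operatorname{div}u=0,\\
\partial_\tau\theta+\gamma\,u\cdot\nabla\theta&=\kappa\Delta\theta,
\end{aligned}\tag{4}$$
with no sum over $i$. When $\alpha=\gamma=1$ and $\beta=\mu=0$, it is the incompressible Navier–Stokes–Fourier system.

**Theorem 3.** *Let $d\in\{2,3\}$ and let $F$ be admissible. There are constants $\alpha,\beta,\gamma,\kappa,\mu,\nu$, determined by the first two derivatives of $f$ at $0$, with the following property. Let $(\theta,u)$ be a smooth mean-zero solution of (4) for $0\le\tau\le T<\infty$. Put $w=(0,\theta,u)$, and start the rollout at $W_0(x)=N^{-1}(w(x/N,0),0)$. Then for all large $N$ and all $t\le TN^2$,*
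$$\Big(N^{-d}\sum_x\big|N\,W_t(x)-\big(w(x/N,\,t/N^2),0\big)\big|^2\Big)^{1/2}\le\frac{C}{N}, \tag{5}$$
*where $C$ depends on $f$, $w$ and $T$.*

*If $d=2$, all smooth mean-zero initial data with $\operatorname{div}u=0$ have a global smooth solution. For all large $N$, (5) then holds for all $t\ge0$, with $C$ depending only on $f$ and the data.*

In this regime the weights of the network matter only through six numbers. Errors in those numbers do not compound over the course of the rollout.

**Corollary 1.** *Let $d=2$, and fix $\nu_0,\kappa_0>0$ and initial data as in Theorem 3. Let $\tilde w$ solve the Navier–Stokes–Fourier system with these data and coefficients $\nu_0,\kappa_0$. Suppose that the six constants of an admissible emulator are each within $\delta\le\min(\nu_0,\kappa_0)/4$ of their physical values. Then, for all large $N$ and all $t\ge0$, the left side of (5) with $\tilde w$ in place of $w$ is at most $C'\delta+C/N$. Here $C'$ depends only on $\nu_0$, $\kappa_0$ and the data.*

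Theorem 3 also measures what is lost by using $B_d$ in place of $O(d)$, namely the two constants $\beta$ and $\mu$. Symmetry does not make $\beta$ vanish: adding $\frac\beta2(0,0,(\xi_iv_i^2)_i)$ to $\Phi_0$ in (2) produces any value.

To see its effect, take a planar shear flow $u=\zeta(n\cdot y,\tau)\,n^\perp$, where $y$ is the position and $n=(\cos\varphi,\sin\varphi)$ has rational slope. Projecting (4) onto $n^\perp$ gives
$$\partial_\tau\zeta+\tfrac\beta4\sin(4\varphi)\,\zeta\zeta'=\big(\nu+\tfrac\mu2\sin^22\varphi\big)\zeta''.$$
In a real fluid a sinusoidal shear remains a single Fourier mode. When $\beta\sin4\varphi\ne0$, it obeys the Burgers equation instead and feeds its higher harmonics. Thus equivariance controls the total energy but not its distribution over scales. This is consistent with the stable rollouts and inaccurate spectra reported in [1], although we do not claim that it is their cause.

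## 6 Counterexamples

Theorem 2 needs the whole group. For instance, the four rotations of the square are not enough.

**Proposition 1.** *Let $\Gamma$ be any proper subgroup of $B_2$. There is a flux $\Psi$, quadratic in $U$, such that the following holds for every $\delta>0$. The emulator $F_{\Phi_0+\delta\Psi}$ is $\Gamma$-equivariant, fixes uniform flows, and has the same linearization at rest as the admissible emulator $F_{\Phi_0}$. Yet for every power of two $N\ge8$ there is an image with*
$$\|U_0\|_2=\frac{200}{\delta},\qquad\|U_0\|_\infty=\frac{200}{\delta N},$$
*whose rollout satisfies $\|U_t\|_\infty\ge2^{N/4}/\delta$ for some $t\le N^2$.*

This emulator conserves the sum of every channel, and no linear stability test at rest can distinguish it from $F_{\Phi_0}$.

With the whole group, the restriction on $\mathrm{Ma}\cdot\mathrm{Re}$ in Theorem 1 is necessary.

**Proposition 2.** *There is an admissible emulator with $d=2$ for which the uniform flow $v=N^{-1/2}(1,1)$ is linearly unstable for all large $N$. For this emulator, Theorem 1 becomes false if $\|W\|_4$ is replaced by $\|W\|_q$ with any $q>4$.*

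## 7 Discussion

For an admissible emulator, symmetry turns a spectral condition at a single state into a nonlinear energy inequality. It also fixes the large-scale equations up to six constants. Conditions (ii) and (iii), and the six constants, can be evaluated from derivatives of the network at rest without running a rollout. This suggests monitoring them during training and penalizing $\beta$ and $\mu$.

The results have several limitations.

- They require smoothness at rest and a finite receptive field. The Vector Neuron activation and the max pooling of [1] are not differentiable at zero, and its LayerNorm is global. The theorems apply to variants of those architectures with smooth gates or tensor products, and not to the trained models of [1] themselves.
- The amplitude $e^{-C_*E^4}$ in Theorem 2 is far below practical Mach numbers. Theorem 1 has the sharp polynomial range, but its hypothesis must then be checked along the rollout.
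- In three dimensions we prove no analogue of Theorem 2.
- We do not treat walls or forcing.

The most natural open question is whether the exponential in Theorem 2 can be replaced by a power of $E$. The term $\beta\,u_i\partial_iu_i$ conserves energy but destroys the conservation of enstrophy, so the usual polynomial bounds for planar flow are not available.

## A Proofs

### A.1 Proof of Theorem 1

We begin with three elementary properties and two lemmas.

Let $P_x=(W(x+a))_{a\in\mathcal P}$ be the patch of $W$ at $x$, and let $\Pi P_x$ be the constant patch with value $(U(x),0)$. Put $|W|_x=|P_x|$ and $[W]_x=|P_x-\Pi P_x|$. As functions of $x$, these have $\ell^q$ norms at most $C\|W\|_q$ and $C\|\mathcal DW\|_q$ respectively. Let $\mathcal N=F-L$. The subscripts $\mathcal U$ and $\mathcal Z$ denote components.

**Properties.**

1. A $B_d$-invariant tensor of odd order is zero. One of order two is a multiple of $\delta_{ij}$. One of order four is a combination of $\delta_{ij}\delta_{kl}$, $\delta_{ik}\delta_{jl}$, $\delta_{il}\delta_{jk}$ and the indicator of $i=j=k=l$.

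2. Every image $V$, with mean $\bar V$, satisfies
$$\|V-\bar V\|_2\le C\|DV\|_{2d/(d+2)}, \tag{6}$$
$$\|V\|_4^2\le C\|V\|_2\|DV\|_2+N^{-d/2}\|V\|_2^2. \tag{7}$$

3. There is a smooth matrix function $\Theta$ with $\Theta(0)=0$ such that $\mathcal N(W)(x)=\Theta(P_x)(P_x-\Pi P_x)$. Hence, for images $W$ and $e$ of small amplitude,
$$|\mathcal N(W)(x)|\le C|W|_x[W]_x, \tag{8}$$
$$|\mathcal N(W+e)(x)-\mathcal N(W)(x)|\le C(|W|_x+|e|_x)[e]_x+C|e|_x[W]_x. \tag{9}$$

*Proof.* For Property 1, sign changes kill every component in which some index value occurs an odd number of times. Permutations make the remaining components depend only on which indices are equal.

Inequality (6) is the Poincaré–Sobolev inequality on the torus, applied to the multilinear interpolant of $V$. It is scale invariant, so its constant does not depend on $N$. To get (7), apply (6) to $|V|^2$ and use $\|\cdot\|_{2d/(d+2)}\le\|\cdot\|_1$.

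For Property 3, condition (i) shows that $\mathcal N$ vanishes on the patch $\Pi P_x$. Let $\Theta(P_x)$ be the average of the derivative of $\mathcal N$ along the segment from $\Pi P_x$ to $P_x$. ∎

*Proof of Lemma 1.* By Property 1, the invariant cubic densities are spanned by
$$s_as_b\operatorname{div}v,\qquad s_a\,v\cdot\nabla s_b,\qquad |v|^2\operatorname{div}v,\qquad v\cdot\nabla|v|^2,\qquad\sum_iv_i^2\partial_iv_i,$$
where $s_a,s_b\in\{p,\theta\}$. The last of these is a divergence. Also
$$v\cdot\nabla|v|^2\equiv-|v|^2\operatorname{div}v,\qquad s_a\,v\cdot\nabla s_b+s_b\,v\cdot\nabla s_a\equiv-s_as_b\operatorname{div}v.$$
So, modulo divergences, the invariant densities are spanned by
$$p^2\operatorname{div}v,\quad p\theta\operatorname{div}v,\quad\theta^2\operatorname{div}v,\quad|v|^2\operatorname{div}v,\quad\theta\,v\cdot\nabla p .$$

By (1), $\nabla\eta\cdot A(\partial)U=c_s(\partial_p\eta\,\operatorname{div}v+\nabla_v\eta\cdot\nabla p)$. Take $\eta$ equal to $p^3$, $p^2\theta$, $p\theta^2$, $p|v|^2$ and $\theta|v|^2$ in turn. Up to the factor $c_s$ and divergences, we obtain
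$$3p^2\operatorname{div}v,\quad2p\theta\operatorname{div}v,\quad\theta^2\operatorname{div}v,\quad(|v|^2-p^2)\operatorname{div}v,\quad2\theta\,v\cdot\nabla p .$$
These span the same space. ∎

Next we treat the linear part. Expand the symbol as
$$L(\xi)=\begin{pmatrix}I-iA-B_0+O(|\xi|^3)&iK+O(|\xi|^2)\\ iJ+O(|\xi|^2)&R+O(|\xi|)\end{pmatrix}. \tag{10}$$
Here $A,J,K$ are real and linear in $\xi$, and $B_0$ is real and quadratic in $\xi$. Put $G=(I-R)^{-1}$ and $B=B_0+KGJ$.

We have $B(g\xi)=gB(\xi)g^{-1}$. By Property 1, $B$ does not couple scalars with vectors. Its scalar block is $|\xi|^2$ times a constant matrix, whose $\theta\theta$ entry we call $\kappa$. Its vector block is the symmetric matrix
$$\nu|\xi|^2I+\nu'\xi\xi^\top+\mu\operatorname{diag}(\xi_1^2,\dots,\xi_d^2). \tag{11}$$
This defines $\kappa$, $\mu$ and $\nu$.

**Lemma 2.** *For $u\in\ker A(\xi)$ we have $u\cdot B(\xi)u\ge c|\xi|^2|u|^2$. Moreover, there is a translation invariant Euclidean norm $\|\cdot\|_S$, equivalent to $\|\cdot\|_2$ uniformly in $N$, such that all images $W=(U,Z)$ and $V$ satisfy*
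$$\|LW+V\|_S^2\le\|W\|_S^2-c\|\mathcal DW\|_2^2+2\langle U,V_{\mathcal U}\rangle+C\|V\|_2^2. \tag{12}$$

*Proof.* **Step 1: a normal form.** Let $\xi\ne0$ be small. The symmetric matrix $A(\xi)$ has eigenvalues $\lambda_0=0$ and $\lambda_\pm=\pm c_s|\xi|$. Let $E_0,E_\pm$ be the orthogonal projections onto its eigenspaces. Put
$$\Xi=i\sum_{k\ne l}\frac{E_kBE_l}{\lambda_k-\lambda_l},\qquad T=\begin{pmatrix}I&-iKG\\ iGJ&I\end{pmatrix}\begin{pmatrix}I+\Xi&0\\0&I\end{pmatrix}=I+O(|\xi|).$$
Since $G=I+RG=I+GR$, conjugating (10) by the first factor removes the off-diagonal terms of first order and replaces $B_0$ by $B$. Since $-i[A,\Xi]=\sum_{k\ne l}E_kBE_l$, the second factor then gives
$$M:=T^{-1}LT=\begin{pmatrix}M_0+O(|\xi|^3)&O(|\xi|^2)\\O(|\xi|^2)&R+O(|\xi|)\end{pmatrix},\qquad M_0=I-iA-\sum_kE_kBE_k.$$

Each $E_kBE_k$ is real and symmetric. For $k=\pm$ this holds because $E_\pm$ has rank one. For $k=0$ it follows from (11) and the absence of scalar–vector coupling, because $\ker A=\{p=0,\ v\perp\xi\}$. These matrices commute with $A$, so $M_0$ is normal.

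**Step 2: $M_0$ is a contraction.** Fix a closed disc about $1$ that contains no eigenvalue of $R$. Consider any matrix on the segment from $\operatorname{diag}(M_0,R)$ to $M$. Suppose that it has an eigenvalue $\lambda$ in this disc, with eigenvector $(u,z)$. The second block row gives $|z|\le C|\xi|^2|u|$, and the first then gives $|(M_0-\lambda)u|\le C|\xi|^3|u|$. By normality, $\lambda$ is within $C|\xi|^3$ of the spectrum of $M_0$.

An eigenvalue of $M_0$, followed continuously along the segment, is therefore trapped in a union of at most $d+2$ discs of radius $C|\xi|^3$. So it lies within $O(|\xi|^3)$ of an eigenvalue of $L(\xi)$. By (ii) and normality,
$$\|M_0\|\le1-\sigma|\xi|^2/2$$
for small $\xi$. On $\ker A$ we have $M_0=I-E_0BE_0$, so the first assertion follows by homogeneity.

**Step 3: the norm.** Write $\Lambda(u,z)=(|\xi|u,z)$. We have $\|R\|<1$ and $2|\xi|^2|u||z|\le|\xi|^3|u|^2+|\xi||z|^2$. Hence there is $\xi_0>0$ such that
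$$|Mw|^2\le|w|^2-c|\Lambda w|^2\qquad\text{for }0<|\xi|\le\xi_0. \tag{13}$$
For these $\xi$ put $S=(T^{-1})^*T^{-1}$, and note that $|\Lambda Tw|\le C|\Lambda w|$. Put $S(0)=I$. For $|\xi|>\xi_0$ put $S=\sum_{t\ge0}(L^t)^*L^t$, which converges uniformly by (ii) and compactness. In all cases,
$$cI\le S\le CI,\qquad S=I+O(|\xi|),\qquad L^*SL\le S-c\Lambda^2 .$$

Define $\|W\|_S^2=\sum_\xi\hat W(\xi)^*S(\xi)\hat W(\xi)$, using the unitary discrete Fourier transform with frequencies in $(-\pi,\pi]^d$. The sum $\sum_\xi|\Lambda\hat W|^2$ is comparable to $\|\mathcal DW\|_2^2$. Since $SL(u,z)=(u,0)+O(|\Lambda(u,z)|)$, the cross term in $\|LW+V\|_S^2$ is at most
$$2\langle U,V_{\mathcal U}\rangle+C\|\mathcal DW\|_2\|V\|_2.$$
Young's inequality gives (12). ∎

*Remark.* A bound $\|M_0\|\le1-c|\xi|^2$ for small $\xi$ is equivalent to positive definiteness of $\sum_kE_kBE_k-\frac12A^2$ on $|\xi|=1$. This is an open condition, and through (13) it implies (ii) near $\xi=0$, with locally uniform constants. Away from $\xi=0$ the spectral radius is continuous. So (ii) and (iii) are together open among equivariant emulators on a given stencil that satisfy (i).

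*Proof of Theorem 1.* We take
$$\mathcal H(W)=\|W\|_S^2+\sum_x\zeta(W(x)),\qquad\zeta(U,Z)=\eta(U)+\psi(U)Z .$$
Here $\eta$ is an invariant cubic form, and $\psi:\mathcal U\to\mathcal Z^*$ is smooth near $0$, equivariant and $O(|U|^2)$. Both are chosen below, independently of $N$. The Hessian of the sum is $O(\|W\|_\infty)$, which gives the stated bounds on $\nabla^2\mathcal H$ for small $\varepsilon_1$. Also $\|F(W)\|_\infty\le C\|W\|_\infty\le C\|W\|_{2d}$, so $W$ and $F(W)$ lie in the domain for small $\varepsilon_0$.

Call a term *negligible* if it is $O(\|W\|_\infty\|\mathcal DW\|_2^2)$. By (12) with $V=\mathcal N(W)$, and by (8),
$$\mathcal H(F(W))-\mathcal H(W)\le-c\|\mathcal DW\|_2^2+\sum_x\phi(P_x)+\text{negligible},$$
where
$$\phi(P_x)=2U(x)\cdot\mathcal N(W)_{\mathcal U}(x)+\zeta(F(W)(x))-\zeta(W(x)).$$
The function $\phi$ is smooth, $B_d$-invariant and $O(|P_x|^3)$. By (i), $\phi(\Pi P_x)=0$.

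**Step 1: reduction to first-order terms.** Let $\phi_a^{\mathcal U}(U)$ and $\phi_a^{\mathcal Z}(U)$ be the derivatives of $\phi$ with respect to the two components of pixel $a$, taken at the constant patch $(U,0)$. They are $O(|U|^2)$, and their derivatives are $O(|U|)$. Taylor's formula at $\Pi P_x$ gives
$$\phi(P_x)=\sum_a\phi_a^{\mathcal U}(U(x))\cdot\big(U(x+a)-U(x)\big)+\sum_a\phi_a^{\mathcal Z}(U(x))\,Z(x+a)+O\big(|W|_x[W]_x^2\big).$$

Write $U(x+a)-U(x)$ as a telescoping sum of terms $\pm D_jU$, whose signed count in direction $j$ is $a_j$. Sum over $x$, and shift the summation index so that each factor $D_jU$ or $Z$ is evaluated at $x$. Moving the argument of each coefficient to $U(x)$ then costs a negligible amount. Thus
$$\sum_x\phi(P_x)=\sum_x\Big(\sum_j\omega_j(U)\cdot D_jU+\chi(U)Z\Big)+\text{negligible},$$
where $\omega_j=\sum_aa_j\phi_a^{\mathcal U}$ and $\chi=\sum_a\phi_a^{\mathcal Z}$.

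**Step 2: the choice of $\psi$.** Let $(k(U)Z,\,r(U)Z)$ be the derivative of $f$ at the constant patch $(U,0)$ in the direction of the constant patch $(0,Z)$. Then $k(0)=K_0=0$ and $r(0)=R$. Differentiating $\phi$ in the same direction gives
$$\chi(U)=(2U+\nabla\eta(U))^\top k(U)+\psi(U)(r(U)-I).$$
We set
$$\psi(U)=(2U+\nabla\eta(U))^\top k(U)\,(I-r(U))^{-1},$$
so that $\chi=0$. This $\psi$ is equivariant and $O(|U|^2)$, and its quadratic part does not depend on $\eta$.

**Step 3: the choice of $\eta$.** The expression $\sum_j\omega_j(U)\cdot\partial_jU$ is the derivative of $\phi$ at a constant patch in the direction of the linear patch $a\mapsto(\sum_ja_j\partial_jU,\,0)$. It is therefore invariant.

By Step 2, the cubic Taylor polynomial of $\phi$ depends on $\eta$ only through the term $\eta((LW)_{\mathcal U}(x))-\eta(U(x))$. The $\mathcal U\mathcal U$ block of $\sum_aa_jL_a$ is $-A(\mathbf e_j)$. Hence the cubic part of $\sum_j\omega_j\cdot\partial_jU$ equals
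$$\Omega_0-\nabla\eta(U)\cdot A(\partial)U,$$
where $\Omega_0$ is an invariant cubic density that does not depend on $\eta$. Choose $\eta$ by applying Lemma 1 to $\Omega_0$. Then $\omega_j=\nabla q_j+\tilde\omega_j$, where $q_j$ is a cubic form and $\tilde\omega_j=O(|U|^3)$.

**Step 4: the remaining terms.** We have
$$\nabla q_j(U)\cdot D_jU=D_j(q_j(U))+O(\|U\|_\infty|D_jU|^2).$$
The first term sums to zero over the torus, so this contribution is negligible.

Since $\sum_xD_jU=0$, we may subtract from $\tilde\omega_j(U)$ its mean. By (6), the bound $|\nabla\tilde\omega_j(U)|\le C|U|^2$ and Hölder's inequality,
$$\Big|\sum_x\tilde\omega_j(U)\cdot D_jU\Big|\le C\|D(\tilde\omega_j(U))\|_{2d/(d+2)}\|DU\|_2\le C\|U\|_{2d}^2\|DU\|_2^2 .$$
Altogether,
$$\mathcal H(F(W))-\mathcal H(W)\le-\big(c-C\|W\|_\infty-C\|W\|_{2d}^2\big)\|\mathcal DW\|_2^2 .$$
Since $\|W\|_\infty\le\|W\|_{2d}$, a small enough $\varepsilon_0$ completes the proof. ∎

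### A.2 Proof of Theorem 2

Let $\varepsilon=\|W_0\|_\infty$, which we may assume is positive. We show by induction that
$$\|W_t\|_4\le\varepsilon^{1/20}\qquad\text{for all }t. \tag{14}$$
For large $C_*$ we have $\varepsilon^{1/20}\le\varepsilon_0$, so Theorem 1 then gives all the assertions. The constants below do not depend on $E$ or $C_*$. Put $X_t=\|\mathcal DW_t\|_2^2$.

**Step 1: an initial layer.** Let $t_*=\lceil\varepsilon^{-1/4}\rceil$. By (12), the powers $L^t$ are uniformly bounded on $\ell^2$. The value $L^tW(x)$ depends on at most $(2mt+1)^2$ pixels of $W$, so $\|L^tW\|_\infty\le C(1+t)\|W\|_\infty$. Duhamel's formula gives
$$\|W_t\|_\infty\le Ct_*\varepsilon+Ct_*^2\max_{s<t}\|W_s\|_\infty^2\qquad(t\le t_*).$$
Since $t_*^3\varepsilon$ is small, induction yields $\|W_t\|_\infty\le C\varepsilon^{3/4}$ for $t\le t_*$.

If (14) holds before a time $t\le t_*$, then (3) gives
$$\|W_t\|_4^2\le\|W_t\|_\infty\|W_t\|_2\le CE\varepsilon^{3/4}\le\varepsilon^{1/10}.$$
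So (14) holds up to time $t_*$. By (3) again, some $t_0<t_*$ satisfies
$$X_{t_0}\le CE^2\varepsilon^{1/4}. \tag{15}$$

**Step 2: the gradient stays small.** Suppose that (14) holds up to a time $t\ge t_0$. For $s\le t+1$, (3) gives $\|W_s\|_2\le C\|W_0\|_2\le C\min(E,N\varepsilon)$. Together with (7), this yields
$$N^{-1}\|W_s\|_4^2\le N^{-1}\|W_s\|_2^2\le CE\varepsilon,\qquad\|W_s\|_4^2\le CE\big(X_s^{1/2}+\varepsilon\big). \tag{16}$$

Let $Y_s=\sum_j\|D_jW_s\|_S^2$, and let $s\le t$. Apply (12) to $D_jW_s$ with $V=D_j\mathcal N(W_s)$. Summation by parts bounds the pairing in (12) by $2\|D_jD_jU_s\|_2\|\mathcal N(W_s)\|_2$. Hence
$$Y_{s+1}\le Y_s-c\|D\mathcal DW_s\|_2^2+C\|\mathcal N(W_s)\|_2^2 .$$
By (8), and by (7) applied to $\mathcal DW_s$,
$$\|\mathcal N(W_s)\|_2^2\le C\|W_s\|_4^2\|\mathcal DW_s\|_4^2\le C\|W_s\|_4^2\big(X_s^{1/2}\|D\mathcal DW_s\|_2+N^{-1}X_s\big).$$
Young's inequality and (16) now give
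$$Y_{s+1}\le Y_s+CE^2X_s(X_s+\varepsilon). \tag{17}$$

For the memory channels, (10) and (8) give
$$\|Z_{s+1}\|_2\le\big(\|R\|+C\varepsilon^{1/20}\big)\|Z_s\|_2+CY_s^{1/2}.$$
The factor in parentheses is at most $(1+\|R\|)/2<1$. Therefore $X_s\le CX_{t_0}+C\max_{t_0\le s'\le s}Y_{s'}$ for $t_0\le s\le t+1$. Since $Y_{t_0}\le CX_{t_0}$, summing (17) gives
$$X_s+\varepsilon\le C(X_{t_0}+\varepsilon)+CE^2\sum_{t_0\le s'<s}X_{s'}(X_{s'}+\varepsilon).$$

By (3), $\sum_{s'\le t}X_{s'}\le CE^2$. The discrete Gronwall inequality and (15) give $X_{t+1}\le CE^2e^{CE^4}\varepsilon^{1/4}$. By (16),
$$\|W_{t+1}\|_4^2\le CE^2e^{CE^4}\varepsilon^{1/8}\le\varepsilon^{1/10}$$
once $C_*$ is large enough. This is (14) at time $t+1$. ∎

### A.3 Proof of Theorem 3

In this subsection, constants may also depend on the solution $w$.

**Lemma 3.** *Let $d=2$, let $\kappa,\mu,\nu$ come from an admissible emulator, and let $\alpha,\beta,\gamma$ be arbitrary. For smooth mean-zero data with $\operatorname{div}u=0$, system (4) has a global smooth solution. This solution and each of its derivatives decay exponentially as $\tau\to\infty$.*

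*Proof.* The argument is the classical one [24]. The nonlinear terms are divergences of quadratic expressions in $w$, so the means remain zero. The nonlinear terms are also orthogonal to $w$, because $\operatorname{div}u=0$ and $\int u_i^2\partial_iu_i=0$. By the first assertion of Lemma 2,
$$\tfrac{d}{d\tau}\|w\|_{L^2}^2\le-c\|\nabla w\|_{L^2}^2.$$
Ladyzhenskaya's inequality $\|w\|_{L^4}^2\le C\|w\|_{L^2}\|\nabla w\|_{L^2}$ then gives $\int_0^\infty\|w\|_{L^4}^4\,d\tau<\infty$.

For $k\ge1$, the Leibniz rule and interpolation give $\|\nabla^k(w\otimes w)\|_{L^2}\le C_k\|w\|_{L^4}\|\nabla^kw\|_{L^4}$. Using Ladyzhenskaya's and Young's inequalities once more,
$$\tfrac{d}{d\tau}\|\nabla^kw\|_{L^2}^2+c\|\nabla^{k+1}w\|_{L^2}^2\le C_k\|w\|_{L^4}^4\|\nabla^kw\|_{L^2}^2 .$$
The Poincaré and Gronwall inequalities give exponential decay of every Sobolev norm. The same bounds hold for Galerkin approximations, which gives existence. Time derivatives and the pressure gradient are then controlled by the equation. ∎

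*Proof of Theorem 3.* **Step 1: expansion.** Put $h=1/N$. Given smooth fields $w,w_1,z_1$, consider the image $W(x)=(hw+h^2w_1,\ h^2z_1)(hx)$. By (10) and Property 3,
$$\begin{aligned}
F(W)_{\mathcal U}-U&=-h^2A(\partial)w+h^3\big[-A(\partial)w_1+B_0(\partial)w+K(\partial)z_1+Q_1(w,\partial w)+Q_2(w,z_1)\big]+O(h^4),\\
F(W)_{\mathcal Z}&=h^2\big[Rz_1+J(\partial)w\big]+O(h^3).
\end{aligned}$$
Here $Q_1$ and $Q_2$ are equivariant bilinear maps, determined by the second derivative of $f$ at $0$.

Choose $z_1=GJ(\partial)w$. Then $F(W)_{\mathcal Z}=Z+O(h^3)$, and the first bracket becomes
$$-A(\partial)w_1+B(\partial)w+Q(w,\partial w),$$
with $Q$ equivariant and bilinear.

By Property 1, the scalar components of $Q$ are combinations of $s_a\operatorname{div}v$ and $v\cdot\nabla s_a$. Its vector component is a combination of
$$s_a\nabla s_b,\qquad v\operatorname{div}v,\qquad\nabla|v|^2,\qquad v\cdot\nabla v,\qquad(v_i\partial_iv_i)_i .$$
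Let $-\alpha$ and $-\beta$ be the coefficients of the last two terms. Let $-\gamma$ be the coefficient of $v\cdot\nabla\theta$ in the $\theta$ component.

Now let $w=(0,\theta,u)$ solve (4). Then $A(\partial)w=0$. Since $\theta\nabla\theta$ and $\nabla|u|^2$ are gradients,
$$B(\partial)w+Q(w,\partial w)-\partial_\tau w=(g_1,\ 0,\ \nabla g_2).$$
Here $g_1$ is a combination of $\Delta\theta$ and $u\cdot\nabla\theta$, so it has mean zero. We normalize $g_2$ to have mean zero too. By (1), the right side equals $A(\partial)w_1$ for
$$w_1=c_s^{-1}(g_2,\ 0,\ \nabla\Delta^{-1}g_1).$$

Define $W_t^*(x)=(hw+h^2w_1,\ h^2z_1)(hx,h^2t)$, with residual $\rho_t=F(W_t^*)-W_{t+1}^*$. We have shown the pointwise bounds
$$|W_t^*|_x\le Chb_t,\qquad[W_t^*]_x\le Ch^2b_t,\qquad|(\rho_t)_{\mathcal U}|\le Ch^4b_t,\qquad|\rho_t|\le Ch^3b_t .$$
On a finite interval we take $b_t=1$. In the global planar case we put $T=\infty$, and Lemma 3 lets us take $b_t=e^{-\lambda h^2t}$ for some $\lambda>0$. In both cases $h^2\sum_tb_t\le C$.

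**Step 2: stability.** Put $e_t=W_t-W_t^*$ and $\varrho=h^{2-d/2}$. Then $\varrho\to0$ because $d\le3$, and $\|e_0\|_2\le C\varrho$. We have
$$e_{t+1}=Le_t+V_t+\rho_t,\qquad V_t=\mathcal N(W_t^*+e_t)-\mathcal N(W_t^*).$$

Assume that $\|e_t\|_2\le\varrho^{1/2}$, so that also $\|e_t\|_\infty\le\varrho^{1/2}$. Dropping the subscript $t$, we obtain from (9) and (7) that
$$\begin{aligned}
\|V\|_2&\le C(h+\varrho^{1/2})\|\mathcal De\|_2+Ch^2b\|e\|_2,\\
|\langle e_{\mathcal U},V_{\mathcal U}\rangle|&\le C\big(hb\|e\|_2+\|e\|_4^2\big)\|\mathcal De\|_2+Ch^2b\|e\|_2^2,\\
\|e\|_4^2&\le C\varrho^{1/2}\|\mathcal De\|_2+h\varrho^{1/2}\|e\|_2 .
\end{aligned}$$
Also $\|\rho_{\mathcal U}\|_2\le Ch^2b\varrho$ and $\|\rho\|_2\le Chb\varrho$.

Insert these bounds in (12). For small $h$, Young's inequality absorbs every occurrence of $\|\mathcal De\|_2$, and we get
$$\|e_{t+1}\|_S^2\le\big(1+Ch^2(b_t+\varrho)\big)\|e_t\|_S^2+Ch^2b_t\varrho^2 .$$
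For $h^2t\le\min(T,1/\varrho)$, Gronwall's inequality gives $\|e_t\|_2\le C\varrho$. For large $N$ this is less than $\varrho^{1/2}$, so our assumption persists by induction. The terms $h^2w_1$ and $h^2z_1$ also have $\ell^2$ norm $O(\varrho)$. Since $N^{1-d/2}\varrho=1/N$, we obtain (5) on this range of times. For finite $T$ and large $N$, this is the whole range.

**Step 3: late times in the plane.** When $d=2$ we have $\varrho=1/N$, so Step 2 reaches $t_1=N^3$. From that time on, $w$ is $O(e^{-\lambda N})$. In particular $\|W_{t_1}\|_2\le C/N$. Since $\|\cdot\|_4\le\|\cdot\|_2$, induction with (3), started at $t_1$, gives $\|W_t\|_2\le C/N$ for all $t\ge t_1$. This gives (5) for the remaining times. ∎

*Proof of Corollary 1.* Let $w$ solve (4) with the constants of the emulator, and put $e=w-\tilde w$. The bound on $\delta$ makes the viscous terms coercive, with a constant depending only on $\nu_0$ and $\kappa_0$. In the energy estimate for $e$, the term cubic in $e$ vanishes as in Lemma 3. Hence
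$$\tfrac d{d\tau}\|e\|_{L^2}^2\le C'\|\tilde w\|_{L^\infty}^2\|e\|_{L^2}^2+C'\delta^2\big(\|\nabla\tilde w\|_{L^2}^2+\|\tilde w\|_{L^4}^4\big).$$
The proof of Lemma 3 also applies to $\tilde w$, which therefore decays exponentially. Gronwall's inequality gives $\|e\|_{L^2}\le C'\delta$ for all $\tau$. The discrete root mean square of $e$ exceeds $\|e\|_{L^2}$ by at most $C\|\nabla e\|_{L^\infty}/N$. Now apply Theorem 3. ∎

### A.4 Proof of Proposition 1

**Step 1: the flux.** A reflection in an axis and a reflection in a diagonal together generate $B_2$. So $\Gamma$ contains no axis reflection, or it contains no diagonal reflection. Take $n=(1,0)$ in the first case, and $n=(1,1)$ otherwise. Then every $g\in\Gamma$ either equals $\pm I$ or satisfies $gn\perp n$.

Let $n'$ be a unit vector orthogonal to $n$, and write $u=v\cdot n'$. Put
$$\Psi_0(U;\xi)=\frac{\xi\cdot n}{|n|^2}\big(0,\ 2u\theta,\ (u^2-\theta^2)\,n'\big),\qquad\Psi(U;\xi)=\frac1{|\Gamma\cap\{\pm I\}|}\sum_{g\in\Gamma}g\,\Psi_0(g^{-1}U;g^{-1}\xi).$$
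Then $\Psi$ is $\Gamma$-equivariant. The flux $\Psi_0$ is equivariant under $-I$, and the terms with $gn\perp n$ vanish at $\xi=n$. So $\Psi(U;n)=\Psi_0(U;n)$. The statements about uniform flows and the linearization are clear from (2).

**Step 2: an invariant family.** Consider images $U(x)=(0,\theta_k,u_kn')$ that depend only on $k=n\cdot x$. On such images $D_j^c$ is $n_j$ times the centered difference in $k$, and $A(n)U=\Phi_0(U;n)=0$. So the family is invariant, and $z=u+i\theta$ evolves by
$$z_k\ \mapsto\ z_k+\tfrac{|n|^2}8(z_{k+1}-2z_k+z_{k-1})-\tfrac\delta2(z_{k+1}^2-z_{k-1}^2).$$

For any phase $\varphi$, a solution is given by the finite sum
$$z_k(t)=i\sum_{l\ge1}b_l(t)\,e^{il(2\pi k/N+\varphi)},$$
where
$$b_l(t+1)=\Big(1-\tfrac{|n|^2}2\sin^2\tfrac{\pi l}N\Big)b_l(t)+\delta\sin\tfrac{2\pi l}N\sum_{0<j<l}b_j(t)\,b_{l-j}(t).$$
Start with $b_1(0)=200/(\delta N)$ and all other coefficients zero. This image has the stated norms, and the $b_l$ do not depend on $\varphi$.

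For $l\le N/4$, the damping factor is at least $1-10\,l^2/N^2>0$, and $\sin(2\pi l/N)\ge4l/N$. In particular these $b_l$ remain nonnegative.

**Step 3: the cascade.** Put $\ell_j=N/2^j$. Let $t_0=0$, and let $t_{j+1}=t_j+\ell_j^2/64$ while $\ell_j\ge8$. We claim that
$$b_{2^j}(t_j)\ge\frac{100}{\delta\ell_j}\,2^{2^j}.$$
This holds for $j=0$.

Between $t_j$ and $t_{j+1}$, Bernoulli's inequality shows that $b_{2^j}$ keeps at least $54/64$ of its value at $t_j$, so its square keeps at least half. Over the same interval, the product of the damping factors of mode $2^{j+1}$ is at least $1-40/64=3/8$. Therefore
$$b_{2^{j+1}}(t_{j+1})\ge\frac38\cdot\frac{\ell_j^2}{64}\cdot\frac{4\delta}{\ell_{j+1}}\cdot\frac12\Big(\frac{100}{\delta\ell_j}2^{2^j}\Big)^2\ge\frac{100}{\delta\ell_{j+1}}\,2^{2^{j+1}},$$
which proves the claim.

At $\ell_j=4$ we obtain $b_{N/4}(t)\ge25\cdot2^{N/4}/\delta$ at a time $t\le N^2/48$. The number $ib_{N/4}(t)$ is a Fourier coefficient of the function $\varphi\mapsto z_0(t)$. So some phase $\varphi$ has $|z_0(t)|\ge b_{N/4}(t)$. ∎

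### A.5 Proof of Proposition 2

In (2), take the equivariant flux $\Phi(U;\xi)=(\xi\cdot v)(0,\ |v|^2,\ -\theta v)$. Let $\bar U=(0,0,N^{-1/2}(1,1))$.

The Jacobian of $U\mapsto A(\mathbf e_1)U+\Phi(U;\mathbf e_1)$ at $\bar U$ exchanges scalars and vectors. Its square acts on $(p,\theta)$ by the matrix
$$\begin{pmatrix}c_s&0\\4/N&2/N\end{pmatrix}\begin{pmatrix}c_s&-1/N\\0&-1/N\end{pmatrix},$$
which has trace $c_s^2-6/N^2$ and determinant $-2c_s^2/N^2$. So the Jacobian has eigenvalues $\pm i\lambda$ with $\lambda=(\sqrt2+o(1))/N$.

At the frequency $(2\pi/N,0)$, the linearization of $F_\Phi$ at $\bar U$ therefore has the eigenvalue
$$1-\tfrac12\sin^2\tfrac\pi N+\lambda\sin\tfrac{2\pi}N=1+\frac{2\sqrt2\,\pi-\pi^2/2+o(1)}{N^2},$$
which exceeds $1$ for large $N$. This proves the instability.

Now suppose that Theorem 1 held with $\|W\|_q$ for some $q>4$. Since $\|\bar U\|_q=\sqrt2\,N^{2/q-1/2}\to0$, its inequality would hold near $\bar U$ for large $N$. Among images with mean $\bar U$, convexity and translation invariance show that $\mathcal H$ is minimized at $\bar U$. On these images $\mathcal H(W)-\mathcal H(\bar U)$ is therefore comparable to $\|W-\bar U\|_2^2$.

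The map $F_\Phi$ preserves means. Hence
$$\|F_\Phi^t(W)-\bar U\|_2\le C\|W-\bar U\|_2$$
for all $t$ and all such $W$ close enough to $\bar U$. Differentiating at $\bar U$ shows that the powers of the linearization are bounded on mean-zero images. This contradicts the instability. ∎
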